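# A Sharp Convergence Bound for Randomly Rotated Real Preconditioning of Nonsingular Complex Symmetric Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block multiplicative (BM) iteration of Liao and Zhang for $(W+\mathrm iT)u=c$ converges when $\rho(W^{-1}T)<1$. Without a spectral assumption, their analysis guarantees that preconditioned GMRES terminates within $n+1$ steps. We rotate the system by one random angle and minimise the residual, using exact solves with a single real matrix. For every nonsingular $A=W+\mathrm iT$, with no definiteness assumption, the geometric mean of the relative residual after $k<n$ steps is at most
$$\Sigma\prod_{j=1}^k\Big(\frac{n-j}{n+j-1}\Big)^{1/2}\le \Sigma\, e^{-k^2/(2n)},$$
where $\Sigma$ is the product of the singular values of $\bar AA^{-1}$ that exceed one. The expected number of steps to tolerance $\varepsilon$ is at most $3/2+\sqrt{2n\log(\Sigma/\varepsilon)}$. Among rational Krylov methods with arbitrary real shifts, the first bound is exactly optimal in the worst case when $\Sigma=1$. For every $\Sigma$ it is optimal up to a factor that tends to one as the bound tends to zero. We also give a BM form that uses one real solve per step, and bounds in terms of the inertia of $W$ and $T$.

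**AMS subject classifications:** 65F10, 65F08, 42C05

**Key words:** Complex symmetric system, indefinite pencil, real preconditioner, GMRES, orthogonal polynomials, optimal convergence.

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric, and suppose that $A=W+\mathrm iT$ is nonsingular. This paper concerns the system
$$Au=c,\qquad u\in\mathbb C^n,\quad 0\ne c\in\mathbb C^n. \tag{1.1}$$
Time-harmonic wave problems and damped vibration problems are typical sources [3, 7]. The aim is to solve (1.1) through solves with real combinations of $W$ and $T$, which retain the order and the sparsity of $A$.

When $W$ and $T$ are positive semidefinite and one is definite, the method of Axelsson and Kucherov [1], the PMHSS method of Bai *et al.* [5] and the PGSOR method of Hezari *et al.* [10] converge at rates independent of $n$. Indefinite problems are harder. Xu [21] and Cao and Ren [8] assume order relations between $W$ and $T$. Further splittings for problems with an indefinite term were given by Axelsson *et al.* [4], by Zhang and Wang [22] and, for positive definite $T$, by Makhdomi and Salkuyeh [13].

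Liao and Zhang [12] allow both matrices to be indefinite. For nonsingular $W$, they prove that the BM iteration converges if $\rho(W^{-1}T)<1$, and that the preconditioned Krylov space has dimension at most $n+1$ [12, Theorems 3.1 and 3.2]. Their preconditioned variant (PBM) first multiplies (1.1) by $\omega-\mathrm i$, and is analysed when the spectrum of $W^{-1}T$ lies in a sector of the right half-plane. The termination bound $n+1$ reappears in [13, Theorem 5]. To our knowledge, the literature has no bound sublinear in $n$ for these methods that permits the eigenvalues of the pencil to fill the real line and also to leave it.

We prove such a bound by choosing $\omega$ at random. Fix a norm $\|r\|^2=r^*Mr$, where $M$ is real symmetric positive definite, for instance $M=I$. Put
$$C=\bar AA^{-1},\qquad \Sigma=\Sigma(C)=\prod_{j=1}^n\max\{1,\sigma_j(C)\},\qquad \Gamma_{n,k}=\prod_{j=1}^k\frac{n-j}{n+j-1}, \tag{1.2}$$
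where the singular values $\sigma_j$ refer to this norm. All results assume exact arithmetic and exact real solves.

* For every system (1.1), the relative residual of Method 2.1 after $k<n$ steps has geometric mean at most $\Sigma\Gamma_{n,k}^{1/2}$. The expected number of steps to tolerance $\varepsilon$ is at most $3/2+\sqrt{2(n-1)\log(\Sigma/\varepsilon)}$ (Theorem 3.1).
* For every $n\ge2$ and $\Sigma\ge1$, there is a system on which any rational Krylov method with $k<n$ real shifts leaves a relative residual of at least $\Sigma\Gamma_{n,k}^{1/2}(1+(\Sigma^2-1)\Gamma_{n,k})^{-1/2}$. The shifts may be chosen with full knowledge of the system (Theorem 4.3).
* In the Euclidean norm, $\Sigma$ can be replaced by a quantity involving only the condition number of $A$ and the inertia of one real combination of $W$ and $T$ (Theorem 4.1). With a restricted range of angles, there is also a bound in which the number of negative eigenvalues of $W$ and $T$ takes the place of $n$ (Theorem 4.2).

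Several ideas come from earlier work. Balancing outlying eigenvalues against a Chebyshev estimate is a known way to obtain sublinear iteration counts [2, 18], and potential theory describes superlinear convergence asymptotically [6]. The quantity $\log\Sigma$ is Nevanlinna's total logarithmic size, introduced in his treatment of the resolvent as a meromorphic function [14]. The scale $k^2/n$ is familiar from polynomials with prescribed zeros on the circle [11, 20]. Our main tools are an exact identity for the average over the position of a multiple zero (Lemma 3.1), and a construction that transfers this identity to arbitrary non-normal matrices (Lemma 3.2).

Section 2 describes the method, and Section 3 proves the main bound. Section 4 treats inertia and optimality. Section 5 contains examples, and Section 6 closes the paper.

## 2. The Rotated Method and Its Implementation

For real $\phi$, write $e^{\mathrm i\phi}A=W_\phi+\mathrm iT_\phi$ with $W_\phi,T_\phi$ real. Up to a real factor, this is the PBM transformation with $\omega=-\cot\phi$. Put
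$$\zeta=-e^{-2\mathrm i\phi},\qquad R_\zeta=(I-\zeta C)^{-1}.$$
Since $2W_\phi=e^{\mathrm i\phi}A+e^{-\mathrm i\phi}\bar A=e^{\mathrm i\phi}(I-\zeta C)A$, we have
$$I+\mathrm iT_\phi W_\phi^{-1}=e^{\mathrm i\phi}AW_\phi^{-1}=2R_\zeta . \tag{2.1}$$
In particular, $W_\phi$ is singular for at most $n$ angles in $[0,\pi)$, and we disregard these angles. We write $\mathcal K_k(B,v)$ for the complex span of $v,Bv,\dots,B^{k-1}v$.

**Method 2.1.** (The rotated minimal residual method.) Draw $\phi$ uniformly from $[0,\pi)$ and factorise $W_\phi$ once. For $k=1,2,\dots$, let $u_k$ minimise $\|c-Au\|$ over $u\in W_\phi^{-1}\mathcal K_k(T_\phi W_\phi^{-1},c)$.

This is GMRES [16] with right preconditioner $W_\phi$. Let $\mathcal P_k$ denote the complex polynomials of degree at most $k$. By (2.1), the relative residual and the stopping index are
$$\varrho_k(\zeta)=\min_{p\in\mathcal P_k,\ p(0)=1}\frac{\|p(R_\zeta)c\|}{\|c\|},\qquad \tau_\varepsilon(\zeta)=\min\{k:\varrho_k(\zeta)\le\varepsilon\}. \tag{2.2}$$
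The point $\zeta$ is distributed according to normalised arc length $\mu$ on the unit circle $\mathbb T$.

If $c$ is real, the Arnoldi basis is real and each step needs one real solve. Otherwise a step needs two, as a BM step does. The first two operations of the BM preconditioner [12, Algorithm 2.1] remove this difference.

**Algorithm 2.1.** (The rotated BM method with $k$ real solves.) Draw $\phi$ as above, and write $e^{\mathrm i\phi}c=c_1+\mathrm ic_2$ with $c_1,c_2$ real. Then:

1. solve $W_\phi d_1=c_2$;
2. form the real vector $d_2=c_1+T_\phi d_1$;
3. apply $k-1$ steps of Method 2.1, with the same $\phi$, to $Av=d_2$;
4. return $\mathrm id_1+e^{-\mathrm i\phi}v$.

The returned vector has residual $e^{-\mathrm i\phi}(d_2-Av)$. If $x$ is the real part of the exact solution, block elimination gives
$$d_2=(W_\phi+T_\phi W_\phi^{-1}T_\phi)x=AW_\phi^{-1}\bar Ax=2e^{-\mathrm i\phi}R_\zeta b,\qquad b=\bar Ax=\tfrac12(Cc+\bar c). \tag{2.3}$$
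The vector $b$ does not depend on $\phi$.

**Remark 2.1.** The parameter $\alpha$ of [12] does not affect the spectrum of the PBM iteration matrix. For $1/\alpha=0$ and $S=W_\phi^{-1}T_\phi$, that iteration reads
$$y^{(j+1)}=d_1-Sx^{(j)},\qquad x^{(j+1)}=W_\phi^{-1}d_2-S^2x^{(j)}.$$
Starting from zero, its $j$th iterate lies in the affine space searched by Algorithm 2.1 with $k=2j$. Thus Algorithm 2.1 is a minimal residual acceleration of PBM with the same number of solves.

**Remark 2.2.** We count solves with $W_\phi$, but not applications of $M$. The latter can be avoided by minimising the Euclidean residual. Any bound on $\varrho_k$ in the $M$-norm then holds in the Euclidean norm with the extra factor $\operatorname{cond}_2(M)^{1/2}$.

## 3. Convergence of the Rotated Method

For a weight $w$ on $\mathbb T$, write $\|f\|_w^2=\int|f|^2w\,d\mu$. For $p\in\mathcal P_N$, write $p^\#(z)=z^N\overline{p(1/\bar z)}$. If $\zeta=e^{\mathrm it}$, then for $z\in\mathbb T\setminus\{\zeta\}$,
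$$h_\zeta(z):=\frac{z+\zeta}{z-\zeta}\in\mathrm i\mathbb R,\qquad \frac{\partial}{\partial t}|z-\zeta|^2=-\mathrm i\,h_\zeta(z)\,|z-\zeta|^2. \tag{3.1}$$

The first lemma exhibits an average that is the same for every weight.

**Lemma 3.1.** *Let $w$ be continuous and positive on $\mathbb T$. For $0\le k<n$ and $\zeta\in\mathbb T$, let $\Lambda_k(\zeta)$ be the maximum of $|f(0)|^2/\|f\|_w^2$ over nonzero $f\in\mathcal P_{n-1}$ divisible by $(z-\zeta)^k$. Then, for $1\le k<n$,*
$$\int\frac{\Lambda_k(\zeta)}{\Lambda_{k-1}(\zeta)-\Lambda_k(\zeta)}\,d\mu(\zeta)=\frac{n-k}{2k-1}, \tag{3.2}$$
*and*
$$\int\log\Lambda_k\,d\mu\le\log\Gamma_{n,k}-\int\log w\,d\mu. \tag{3.3}$$

*Proof.* Put $j=k-1$, $N=n-k$, $\zeta=e^{\mathrm it}$ and $v=|z-\zeta|^{2j}w$. Let $K(z,x)$ be the reproducing kernel of $\mathcal P_N$ in $L^2(v\,d\mu)$, and set $F=K(\cdot,0)$ and $G=K(\cdot,\zeta)$. These polynomials depend smoothly and periodically on $t$. Dividing out $(z-\zeta)^j$ shows that
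$$\Lambda_{k-1}=F(0),\qquad \Lambda_k=F(0)-|F(\zeta)|^2/G(\zeta).$$

We use two classical facts [17, Sections 1.7 and 2.2]. The polynomial $F$ has no zeros in $|z|\le1$, and the Christoffel–Darboux formula holds:
$$F(0)(1-|z|^2)K(z,z)=|F(z)|^2-|z|^2|F^\#(z)|^2.$$
Let $a=\operatorname{Re}(\zeta F'(\zeta)/F(\zeta))$. Taking $z=r\zeta$ and $r\to1$ gives $F(0)G(\zeta)=(N+1-2a)|F(\zeta)|^2$. Hence
$$\frac{\Lambda_k}{\Lambda_{k-1}-\Lambda_k}=N-2a. \tag{3.4}$$

The map $p\mapsto p^\#$ is antiunitary and preserves the hyperplane $p(\zeta)=0$. Therefore $G^\#$ is a unimodular multiple of $G$, and $|G(r\zeta)|=r^N|G(\zeta/r)|$. Differentiation at $r=1$ yields
$$\operatorname{Re}\big(\zeta G'(\zeta)/G(\zeta)\big)=N/2. \tag{3.5}$$

Let a dot denote $\partial/\partial t$ at fixed $z$. Differentiate $\int F\bar p\,v\,d\mu=\overline{p(0)}$ for fixed $p\in\mathcal P_N$, and then take $p=G$. For $j\ge1$, (3.1) gives
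$$\dot F(\zeta)=\mathrm ij\int h_\zeta F\bar G\,v\,d\mu .$$
Write $F=(F(\zeta)/G(\zeta))G+F_1$. Since $F_1(\zeta)=0$, the function $h_\zeta F_1$ belongs to $\mathcal P_N$, and its inner product with $G$ is $2\zeta F_1'(\zeta)$. Thus
$$\frac{\dot F(\zeta)}{F(\zeta)}=\mathrm ij\left(\frac{2\zeta F'(\zeta)}{F(\zeta)}-\frac{2\zeta G'(\zeta)}{G(\zeta)}+\frac1{G(\zeta)}\int h_\zeta|G|^2v\,d\mu\right).$$
The last term in parentheses is purely imaginary. By (3.5), $\operatorname{Im}(\dot F(\zeta)/F(\zeta))=j(2a-N)$. This also holds for $j=0$, when $\dot F=0$. Consequently,
$$\frac{d}{dt}\arg F(e^{\mathrm it})=a+j(2a-N).$$

As $F$ has no zeros in the closed disc and $F(0)>0$, it has a unique logarithm there that is real at $0$. This logarithm is continuous and periodic in $t$, so the last derivative has mean zero. The mean of $a$ is therefore $jN/(2j+1)$, and (3.4) gives (3.2).

If $X$ denotes the integrand in (3.2), then $\Lambda_k/\Lambda_{k-1}=X/(1+X)$. The function $\log(X/(1+X))$ is concave, so
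$$\int\log\frac{\Lambda_k}{\Lambda_{k-1}}\,d\mu\le\log\frac{n-k}{n+k-1}.$$
Finally, $\log|f(0)|^2\le\int\log|f|^2d\mu\le\log\|f\|_w^2-\int\log w\,d\mu$, and hence $\log\Lambda_0\le-\int\log w\,d\mu$. Summation proves (3.3). □

Next we attach a weight to an arbitrary matrix. The proof uses an analytic family of matrices, in the spirit of Stein interpolation [19]. After a change of coordinates, we may take the norm to be Euclidean.

**Lemma 3.2.** *Let $C\in\mathbb C^{n\times n}$ be arbitrary, $\Sigma=\Sigma(C)$ and $\|c\|=1$. Put*
$$\chi(z)=\det(I-zC),\qquad f_y(z)=y^*\operatorname{adj}(I-zC)\,c.$$
*For every $\delta>0$, there is a continuous positive weight $w$ on $\mathbb T$ such that*
$$\|f_y\|_w\le\Sigma\|y\|\ \ (y\in\mathbb C^n),\qquad \int\log w\,d\mu\ge-\delta,\qquad |\chi|^2w\le4\Sigma^2. \tag{3.6}$$

*Proof.* First let $U$ be a contraction, and define $\chi^U$ and $f_y^U$ with $U$ in place of $C$. Put $Z=(I-cc^*)U$ and $Q^U(z)=\det(I-zZ)$. The polynomial $Q^U$ has no zeros in $|z|<1$, and $Q^U(0)=1$.

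The columns of $I-zZ$ and $I-zU$ differ by multiples of $c$. Cramer's rule therefore gives $\operatorname{adj}(I-zZ)c=\operatorname{adj}(I-zU)c$, so
$$\frac{f_y^U(z)}{Q^U(z)}=\sum_{l\ge0}z^l\,y^*Z^lc\qquad(|z|<1).$$
Since $cc^*\preceq I-ZZ^*$, we have $|y^*Z^lc|^2\le\|(Z^*)^ly\|^2-\|(Z^*)^{l+1}y\|^2$. The squared moduli of the coefficients thus sum to at most $\|y\|^2$.

For $y=c$ the series equals one, because $c^*Z=0$. Hence $Q^U=\chi^U\,c^*x$, where $x=(I-zU)^{-1}c$. The inequality $\|x-c\|=\|zUx\|\le\|x\|$ gives $\operatorname{Re}c^*x\ge1/2$. We have shown that
$$\int\Big|\frac{f_y^U}{Q^U}\Big|^2d\mu\le\|y\|^2,\qquad \int\log|Q^U|\,d\mu=0,\qquad |\chi^U|\le2|Q^U|\ \text{ on }\mathbb T. \tag{3.7}$$

Now take a singular value decomposition of $C$. Define $C_\xi$ by replacing each $\sigma_j>1$ with
$$b_j(\xi)=\frac{\sigma_j+\xi}{1+\sigma_j\xi},$$
and put $B(\xi)=\prod_{\sigma_j>1}b_j(\xi)^{-1}$. Then $C_0=C$ and $B(0)=1/\Sigma$. For $\xi\in\mathbb T$, the matrix $C_\xi$ is a contraction and $|B(\xi)|=1$.

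Each $b_j$ multiplies a matrix of rank one, so every minor of $I-zC_\xi$ is affine in each $b_j$. It follows that $B(\xi)f_y^{C_\xi}(z)$ and $B(\xi)\chi^{C_\xi}(z)$ are polynomials in the functions $1/b_j(\xi)$. They are therefore holomorphic for $|\xi|\le1$. Subharmonicity gives
$$\log\frac{|f_y(z)|}{\Sigma}\le\int\log|f_y^{C_\xi}(z)|\,d\mu(\xi), \tag{3.8}$$
and the same inequality holds with $\chi$ in place of $f_y$.

For $\eta>0$, define
$$\log w(z)=-\int\log\big(|Q^{C_\xi}(z)|^2+\eta\big)\,d\mu(\xi).$$
By (3.8) and Jensen's inequality,
$$\frac{|f_y(z)|^2w(z)}{\Sigma^2}\le\int\frac{|f_y^{C_\xi}(z)|^2}{|Q^{C_\xi}(z)|^2+\eta}\,d\mu(\xi).$$
Integration in $z$ and (3.7) give the first assertion of (3.6). The third follows from (3.8) for $\chi$ and the last part of (3.7). By monotone convergence and (3.7), $\int\log w\,d\mu\to0$ as $\eta\downarrow0$. This gives the second assertion for small $\eta$. □

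To estimate the stopping index we need the equilibrium measure of an arc. Given $\gamma>0$, define $\beta\in(0,\pi/2)$ by $\cos\beta=1/\cosh\gamma$. Then $\sin\beta=\tanh\gamma$ and $\beta\le\gamma$. The arc $E=\{e^{\mathrm it}:2\beta\le t\le2\pi-2\beta\}$ has capacity $\cos\beta$ and equilibrium measure $\psi\,d\mu$, where
$$\psi(z)=\frac{|z-1|}{|z-e^{2\mathrm i\beta}|^{1/2}\,|z-e^{-2\mathrm i\beta}|^{1/2}}\quad\text{on }E$$
and $\psi=0$ elsewhere. Its Green function
$$g(x)=\int\log|x-z|\,\psi(z)\,d\mu(z)+\log\cosh\gamma$$
is nonnegative on $\mathbb C$ and vanishes on $E$. These facts are classical (cf. Refs. [15, 17]). Put $\psi_\zeta(z)=\psi(\bar\zeta z)$. Since $\psi(\bar z)=\psi(z)$,
$$\int\log|1-xz|\,\psi_\zeta(z)\,d\mu(z)=g(\zeta x)-\log\cosh\gamma. \tag{3.9}$$

**Lemma 3.3.** *Let $w$ be continuous and positive on $\mathbb T$, and let $\zeta\in\mathbb T$. If $f\in\mathcal P_{n-1}$ is divisible by $(z-\zeta)^k$ and $f(0)\ne0$, then*
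$$\Big(k-\frac12\Big)\gamma\le\log\frac{\|f\|_w}{|f(0)|}+(n-1)\log\cosh\gamma-\frac12\int\psi_\zeta\log w\,d\mu .$$

*Proof.* The substitution $s=\cos(t/2)$ carries $\psi\,d\mu$ to the arcsine law on $[-\cos\beta,\cos\beta]$. Under this law, the mean of $\log(1\pm s)$ is $\log((1+\sin\beta)/2)$. As $|1-e^{\mathrm it}|^2=4(1-s^2)$, we obtain
$$g(1)=\log\frac{1+\sin\beta}{\cos\beta}=\gamma.$$
The formula for $\psi$ and $g(e^{\pm2\mathrm i\beta})=0$ now give $\int\psi\log\psi\,d\mu=\gamma$.

Write $f(z)=f(0)\prod_{l=1}^{n-1}(1-x_lz)$, where at least $k$ of the $x_l$ equal $\bar\zeta$. By (3.9),
$$\int\psi_\zeta\log|f|\,d\mu\ge\log|f(0)|+k\gamma-(n-1)\log\cosh\gamma.$$
On the other hand, Jensen's inequality gives $\int_{\zeta E}\psi_\zeta\log(|f|^2w/\psi_\zeta)\,d\mu\le\log\|f\|_w^2$. The two estimates together prove the lemma. □

We can now prove the main result.

**Theorem 3.1.** *For every nonsingular system (1.1), Method 2.1 satisfies*
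$$\exp\big(\mathbb E\log\varrho_k\big)\le\Sigma\,\Gamma_{n,k}^{1/2}\le\Sigma\,e^{-k^2/(2n)}\qquad(1\le k<n) \tag{3.10}$$
*and*
$$\mathbb E\,\tau_\varepsilon\le\frac32+\sqrt{2(n-1)\log(\Sigma/\varepsilon)}\qquad(0<\varepsilon<1). \tag{3.11}$$
*More generally, both bounds hold for the quantities (2.2) formed from any $C\in\mathbb C^{n\times n}$ and $c\neq0$, with $\zeta$ uniform on $\mathbb T$.*

*Proof.* Assume that $\|c\|=1$, and take $w$ from Lemma 3.2. This weight does not depend on $\zeta$ or $k$.

Suppose that $\varrho_k(\zeta)>0$, and let $y$ be the minimal residual scaled to unit length. The least squares conditions give $y^*c=\varrho_k$ and $y^*R_\zeta^jc=0$ for $1\le j\le k$. For $s$ near $1$,
$$(I-s\zeta C)^{-1}=\sum_{j\ge0}\frac{(s-1)^j}{s^{j+1}}R_\zeta^{\,j+1}. \tag{3.12}$$
Hence $f_y(z)=\chi(z)\,y^*(I-zC)^{-1}c$ is divisible by $(z-\zeta)^k$. Moreover, $f_y\in\mathcal P_{n-1}$, $f_y(0)=\varrho_k$ and $\|f_y\|_w\le\Sigma$. It follows that
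$$\varrho_k(\zeta)^2\le\Sigma^2\Lambda_k(\zeta),$$
which is also true when $\varrho_k(\zeta)=0$. Applying (3.3) and letting $\delta\to0$ proves the first inequality in (3.10). The second follows from
$$\log\frac{n+j-1}{n-j}=2\operatorname{artanh}\frac{2j-1}{2n-1}\ge\frac{2j-1}{n}.$$

For (3.11), take $k=\tau_\varepsilon(\zeta)-1$, so that $\varrho_k>\varepsilon$. Lemma 3.3, applied to $f_y$, gives
$$\Big(\tau_\varepsilon(\zeta)-\frac32\Big)\gamma\le\log\frac\Sigma\varepsilon+(n-1)\log\cosh\gamma-\frac12\int\psi_\zeta\log w\,d\mu. \tag{3.13}$$
The mean over $\zeta$ of the last integral is $\int\log w\,d\mu\ge-\delta$. Letting $\delta\to0$ and using $\log\cosh\gamma\le\gamma^2/2$, we obtain
$$\mathbb E\,\tau_\varepsilon\le\frac32+\frac{\log(\Sigma/\varepsilon)}\gamma+\frac{(n-1)\gamma}2.$$
The infimum over $\gamma>0$ is the right-hand side of (3.11). □

**Remark 3.1.** Suppose that some real combination $H$ of $W$ and $T$ is positive definite. Then there is a real $X$ with $X^THX=I$ and $X^TAX=D$ diagonal. Thus $C=X^{-T}\bar DD^{-1}X^T$ is unitary for $M=H^{-1}$, and $\Sigma=1$. In this case (3.10) and (3.11) contain no information about the system other than its order.

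For Algorithm 2.1 we need a simple inequality. Suppose that $\widehat C$ is obtained from a square matrix $C'$ by replacing a zero column with a vector $q$. Then
$$\Sigma(\widehat C)^2\le(1+\|q\|^2)\,\Sigma(C')^2. \tag{3.14}$$
Indeed, let $P$ be obtained from $C'C'^*$ by raising all eigenvalues below one to one. The matrix $P+qq^*$ dominates both $I$ and $\widehat C\widehat C^*$. Hence $\Sigma(\widehat C)^2\le\det(P+qq^*)\le(1+\|q\|^2)\det P$, and $\det P=\Sigma(C')^2$.

**Theorem 3.2.** *For every nonsingular system (1.1) and $0<\varepsilon<1$, Algorithm 2.1 reaches relative residual $\varepsilon$ after an expected number of at most*
$$\frac32+\sqrt{2n\log\big(5\Sigma\|C\|/\varepsilon\big)}$$
*solves with $W_\phi$, each with a real right-hand side. Here $1\le\|C\|\le\Sigma$.*

*Proof.* The bounds on $\|C\|$ follow from $|\det C|=1$ and (1.2). The vector $b$ in (2.3) therefore satisfies $\|b\|\le\|C\|\|c\|$. If $b=0$, one solve suffices. Otherwise put $\hat b=b/\|b\|$ and
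$$\widehat C=\begin{pmatrix}0&0\\ \hat b&C\end{pmatrix},\qquad \hat c=\begin{pmatrix}1\\0\end{pmatrix},\qquad \widehat R_\zeta=(I-\zeta\widehat C)^{-1}.$$
By (3.14), $\Sigma(\widehat C)\le\sqrt2\,\Sigma$. For $p\in\mathcal P_k$ with $p(0)=1$,
$$p(\widehat R_\zeta)\hat c=\begin{pmatrix}p(1)\\ \zeta\,q(R_\zeta)R_\zeta\hat b\end{pmatrix},\qquad q(s)=\frac{p(s)-p(1)}{s-1}.$$

Suppose that this vector has norm at most $\eta=\varepsilon/(3\|C\|)$. Then $|q(0)|=|p(1)-1|\ge2/3$. The polynomial $q/q(0)\in\mathcal P_{k-1}$ is admissible in step 3. By (2.3), it gives a residual of norm at most $3\eta\|b\|\le\varepsilon\|c\|$.

The number of real solves is thus at most the index $\tau_\eta$ of the pair $(\widehat C,\hat c)$. Apply (3.11) in order $n+1$, and note that $3\sqrt2<5$. □

## 4. Inertia Bounds and Optimality

So far the symmetry of $A$ has been used only in Remark 3.1. It also controls $\Sigma$ when no combination of $W$ and $T$ is definite.

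**Theorem 4.1.** *Let $\kappa=\operatorname{cond}_2(A)$. Suppose that a real combination $a_1W+a_2T$, with $(a_1,a_2)\ne(0,0)$, has rank $r$ and $\nu$ negative eigenvalues. Then, for $0<\varepsilon<1$, Method 2.1 in the Euclidean norm satisfies*
$$\mathbb E\,\tau_\varepsilon\le\frac32+\sqrt{2r\big((\nu+1)\log(4\kappa)+\log(1/\varepsilon)\big)} .$$

*Proof.* Multiplying $A$ by a nonzero complex number does not change the law of $\zeta C$. We may therefore assume that the combination is $T$, and that $\|A\|=\|c\|=1$.

Write $T=BJB^T$, where $B\in\mathbb R^{n\times r}$ has full column rank, $\|B\|\le1$, $J=I-2\Pi$, and $\Pi$ is a diagonal projector of rank $\nu$. Since $C=I-2\mathrm iTA^{-1}$,
$$CB=BU,\qquad Cc=c+Bq,$$
where $U=I-2\mathrm iJB^TA^{-1}B$ and $q=-2\mathrm iJB^TA^{-1}c$.

Symmetry of $A$ gives $CAC^*=A$. Hence $CTC^*=T$ and $UJU^*=J$. Consequently $UU^*\preceq I+2U\Pi U^*$, so at most $\nu$ singular values of $U$ exceed one. Also $\|U\|\le1+2\kappa$ and $\|q\|\le2\kappa$.

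Put $Y=(c\ \ B)$ and $\widehat C=\begin{pmatrix}1&0\\ q&U\end{pmatrix}$, and let $\hat c$ be the first coordinate vector. Then $CY=Y\widehat C$, $Y\hat c=c$ and $\|Y\|\le\sqrt2$. The residuals of $(C,c)$ are therefore at most $\sqrt2$ times those of $(\widehat C,\hat c)$. By (3.14),
$$\sqrt2\,\Sigma(\widehat C)\le\sqrt{4+8\kappa^2}\,(1+2\kappa)^\nu\le(4\kappa)^{\nu+1}.$$
Now apply (3.11) in order $r+1$ with tolerance $\varepsilon/\sqrt2$. □

The next bound does not involve $n$ explicitly. It uses only values $\omega>0$, as in [12].

**Theorem 4.2.** *Suppose that $W$ and $T$ have at most $m$ negative eigenvalues in total. Let $0<\varepsilon\le1/2$, $L\ge\log(2\Sigma^2/\varepsilon)$ and $\gamma=(3+\sqrt{m/L})^{-1}$. If $\phi$ in Method 2.1 is drawn uniformly from $[\pi/2+\gamma,\pi-\gamma]$, then*
$$\mathbb E\,\tau_\varepsilon\le\frac32+2\sqrt{mL}+6L .$$

*Proof.* Call an eigenvalue of $C$ exceptional if it is not of the form $e^{-2\mathrm i\theta}$ with $0\le\theta\le\pi/2$. We first show that there are at most $m$ exceptional eigenvalues, counted with multiplicity.

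If $W$ is nonsingular, the eigenvalues of $C$ are $(1-\mathrm is)/(1+\mathrm is)$, where $s$ runs over the eigenvalues of $S=W^{-1}T$. Let $\mathcal V$ be the real spectral subspace of $S$ for the eigenvalues outside $[0,\infty)$. Its spectral projector is a real polynomial in $S$, and so is self-adjoint for the form $W$. Thus $W$ is nondegenerate on $\mathcal V$. The same is true of
$$(1-t)W-tT=W\big((1-t)I-tS\big),\qquad 0\le t\le1.$$
Hence $W$ and $-T$ have the same inertia on $\mathcal V$, which gives $\dim\mathcal V\le m$. If $W$ is singular, apply this to $W+\eta I$ and let $\eta\downarrow0$. The conclusion persists because the exceptional region is open.

Let $\lambda_j$ be the eigenvalues of $C$, and take $w$ from Lemma 3.2. By (3.6),
$$D:=\log(2\Sigma)-\log|\chi|-\tfrac12\log w\ge0\quad\text{on }\mathbb T.$$
For the permitted angles, $\zeta\lambda_j\in E$ whenever $\lambda_j$ is not exceptional, because $\beta\le\gamma$. Substituting $D$ in (3.13) and using (3.9), we obtain
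$$\Big(\tau_\varepsilon-\frac32\Big)\gamma\le\log\frac1{2\varepsilon}+\Psi(\zeta),\qquad \Psi(\zeta)=\int\psi_\zeta D\,d\mu+\sum_{\lambda_j\ \mathrm{exceptional}}g(\zeta\lambda_j).$$

The function $\Psi$ is nonnegative on all of $\mathbb T$. Jensen's formula gives
$$\int g(\zeta\lambda)\,d\mu(\zeta)=\log^+|\lambda|+\log\cosh\gamma,\qquad \int\log|\chi|\,d\mu=\sum_j\log^+|\lambda_j|.$$
Hence $\int\Psi\,d\mu\le\log(2\Sigma)+m\gamma^2/2+\delta/2$.

The permitted points $\zeta$ form an arc of measure $\frac12(1-4\gamma/\pi)\ge\frac12(1-3\gamma/2)$. Average over this arc and let $\delta\to0$. With $s=\sqrt{m/L}$, the result is
$$\mathbb E\,\tau_\varepsilon-\frac32\le\frac{L+m\gamma^2}{\gamma(1-3\gamma/2)}=L\,\frac{(s+3)^2+s^2}{s+3/2}\le L(2s+6).\qquad\square$$

We turn to lower bounds. A *rational Krylov method with $k$ real shifts* forms
$$v_l=W_{\phi_l}^{-1}s_l,\qquad s_l\in\operatorname{span}_{\mathbb C}\{c,\ Wv_j,\ Tv_j:\ j<l\},\qquad l=1,\dots,k, \tag{4.1}$$
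with each $W_{\phi_l}$ nonsingular, and returns a vector in $\operatorname{span}_{\mathbb C}\{v_1,\dots,v_k\}$. The angles and coefficients may depend on $A$ and $c$ in any way.

This class contains Method 2.1. For real $c$ and a zero initial guess, it also contains Algorithm 2.1, PGSOR, PMHSS with $V=W$ or $V=T$, and PBM with $1/\alpha=0$. It does not cover methods that apply successive products without an intervening solve, as BM does for finite $\alpha$.

We need a polynomial of small norm with prescribed zeros. Estimates of the form $\exp(O(k^2/n))$ in the uniform norm go back to Halász (see Ref. [20]), and Erdélyi [9] discusses the related problem for exponential sums. We require the exact $L^2$ constant, and include a proof.

**Lemma 4.1.** *Let $1\le k<n$ and $\zeta_1,\dots,\zeta_k\in\mathbb T$, with repetitions allowed. There is an $f\in\mathcal P_{n-1}$, divisible by $\prod_l(z-\zeta_l)$, with $f(0)=1$ and $\int|f|^2d\mu\le1/\Gamma_{n,k}$.*

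*Proof.* Put $v=\prod_l|z-\zeta_l|^2$. Let $\Phi_N$ be the monic orthogonal polynomial of degree $N$ for $v\,d\mu$, and let $\ell_N=\|\Phi_N\|_v^2$. Both $z\Phi_N$ and $\Phi_N^\#$ are orthogonal to $z,\dots,z^N$. The Szegő recurrence and Szegő's theorem [17, Sections 1.5 and 2.3] give
$$\ell_{N+1}=(1-|a_N|^2)\ell_N,\qquad a_N\ell_N=\int z\Phi_N\overline{\Phi_N^\#}\,v\,d\mu,\qquad \ell_N\downarrow e^{\int\log v\,d\mu}=1.$$
Let $\ell_N^{\max}$ be the maximum of $\ell_N$ over $(\zeta_1,\dots,\zeta_k)\in\mathbb T^k$. By Dini's theorem, $\ell_N^{\max}\to1$.

Fix $N$ and a maximising configuration, and write $\Phi=\Phi_N$. Differentiate $\ell_N$ with respect to $\arg\zeta_l$. The derivative of $\Phi$ has degree less than $N$ and contributes nothing. By (3.1),
$$\int h_{\zeta_l}|\Phi|^2v\,d\mu=0,\qquad l=1,\dots,k. \tag{4.2}$$

For $p\in\mathcal P_N$, put
$$J_l(p)=\int\frac{z}{z-\zeta_l}\,\Phi\,\bar p\,v\,d\mu=\int\Phi\,\overline{\Big(\frac{p}{1-\bar\zeta_lz}\Big)}\,v\,d\mu .$$
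Orthogonality shows that $J_l(p)=0$ if $p(\zeta_l)=0$. Thus $J_l(p)=\overline{p(\zeta_l)}J_l(1)$. Since $|\Phi^\#(\zeta_l)|=|\Phi(\zeta_l)|$ and $z/(z-\zeta_l)=(1+h_{\zeta_l})/2$, equation (4.2) yields
$$|J_l(\Phi^\#)|=|J_l(\Phi)|=\ell_N/2.$$

With $z=e^{\mathrm i\theta}$, the operator $-\mathrm i\,d/d\theta$ sends a polynomial $p$ to $zp'$, and sends $v$ to $v\sum_lh_{\zeta_l}$. Apply it to $z\Phi\overline{\Phi^\#}v$ and integrate. Using the orthogonality to $z,\dots,z^N$, we find
$$0=(N+1)a_N\ell_N+\sum_l\int h_{\zeta_l}\,z\Phi\overline{\Phi^\#}\,v\,d\mu=(N+k+1)a_N\ell_N+2\sum_l\zeta_lJ_l(\Phi^\#).$$
Hence $|a_N|\le k/(N+k+1)$ at this configuration, and
$$\ell_{N+1}^{\max}\ge\Big(1-\frac{k^2}{(N+k+1)^2}\Big)\ell_N^{\max}.$$
Iterating from $N=n-k-1$ gives
$$\ell_{n-k-1}^{\max}\le\prod_{j\ge n}\frac{j^2}{(j-k)(j+k)}=\frac1{\Gamma_{n,k}}.$$
For the given points, take $f=\Phi_{n-k-1}^\#\prod_l(1-\bar\zeta_lz)$. □

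**Theorem 4.3.** *Let $n\ge2$ and $\sigma\ge1$, and use the Euclidean norm. There is a system (1.1) with a real unit vector $c$ and $\Sigma=\sigma$, on which the residual $r$ of every method (4.1) with $1\le k<n$ satisfies*
$$\|r\|^2\ge\frac{\sigma^2\,\Gamma_{n,k}}{1+(\sigma^2-1)\Gamma_{n,k}}. \tag{4.3}$$
*For $0<\varepsilon\le1/2$, reaching $\|r\|\le\varepsilon$ requires*
$$k\ge\sqrt{2nL'}-L',\qquad L'=\log\big(\sigma/(2\varepsilon)\big). \tag{4.4}$$
*In this system $T$ is positive definite and $W$ has $\lfloor n/2\rfloor$ negative eigenvalues. If $\sigma=1$, then $T=I$.*

*Proof.* Put $\theta_j=\pi(j-\frac12)/n$ for $1\le j\le n$, and
$$c=n^{-1/2}(1,\dots,1)^T,\qquad X=\sigma I+(1-\sigma)cc^T,\qquad A=X\operatorname{diag}(\cot\theta_j+\mathrm i)\,X.$$
The assertions about $W$ and $T$ follow by congruence. We have $C=X\Delta X^{-1}$, where $\Delta=\operatorname{diag}(e^{-2\mathrm i\theta_j})$ and $\Delta^n=-I$. The vectors $q_j=\Delta^jc$, $0\le j<n$, are orthonormal, and
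$$Cq_0=\sigma q_1,\qquad Cq_j=q_{j+1}\ \ (1\le j\le n-2),\qquad Cq_{n-1}=-\sigma^{-1}q_0.$$
Thus $\Sigma=\sigma$, $\chi(z)=1+z^n$, and
$$(I-zC)^{-1}c=\frac1{1+z^n}\Big(q_0+\sigma\sum_{j=1}^{n-1}z^jq_j\Big).$$

Consider a method (4.1), with $\zeta_l=-e^{-2\mathrm i\phi_l}$. For any $v$, the vectors $Wv$ and $Tv$ are combinations of $Av$ and $CAv$. By (2.1) and induction,
$$Av_l=p_l(C)R_{\zeta_1}\cdots R_{\zeta_l}c\quad\text{with }p_l\in\mathcal P_{l-1}.$$
Partial fractions show that $c-r$ is a combination of the vectors $R_\zeta^jc$, where $\zeta$ is one of the $\zeta_l$ and $j$ runs from $1$ to its multiplicity.

Take $f=1+\sum_{j\ge1}f_jz^j$ from Lemma 4.1, and put $y=q_0+\sigma^{-1}\sum_{j\ge1}\bar f_jq_j$. Then
$$y^*(I-zC)^{-1}c=\frac{f(z)}{1+z^n}.$$
This function vanishes at the $\zeta_l$ with their multiplicities. By (3.12), $y$ is orthogonal to all the vectors $R_\zeta^jc$ above, so $y^*r=y^*c=1$. Therefore
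$$\|r\|^{-2}\le\|y\|^2\le1+\sigma^{-2}\big(\Gamma_{n,k}^{-1}-1\big),$$
which is (4.3).

If $k<n$ and $\|r\|\le\varepsilon$, this implies $\Gamma_{n,k}^{-1}\ge\sigma^2(\varepsilon^{-2}-1)\ge e^{2L'}$. On the other hand,
$$-\log\Gamma_{n,k}=\sum_{j=1}^k\log\Big(1+\frac{2j-1}{n-j}\Big)\le\frac{k^2}{n-k}.$$
Hence $(k+L')^2\ge2nL'$, which is (4.4). For $k\ge n$, (4.4) holds because $\sqrt{2nL'}\le n/2+L'$. □

**Remark 4.1.** For $\Sigma=1$, the bounds (3.10) and (4.3) coincide. The worst-case residual under the best choice of $k$ real shifts is therefore exactly $\Gamma_{n,k}^{1/2}$, and a single random shift achieves this value in geometric mean.

For general $\Sigma$, let $\eta=\Sigma\Gamma_{n,k}^{1/2}$ be the upper bound. The lower bound is at least $\eta/\sqrt{1+\eta^2}$.

By (4.4), the leading constant in (3.11) is optimal for methods (4.1) when $\varepsilon\le1/2$ and $1\ll\log(\Sigma/\varepsilon)\ll n$. Taking $n=2m$ and $\sigma=1$ shows the same for the term $2\sqrt{mL}$ in Theorem 4.2, when $\Sigma=1$ and $1\ll L\ll m$.

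## 5. Examples

The figures below are evaluations of the proved bounds, not results of computer experiments. We take $\varepsilon=10^{-7}$, the tolerance used in [12].

**Example 5.1.** Let $T$ be positive definite, $W$ any symmetric matrix, $n=10^6$ and $M=T^{-1}$. Then $\Sigma=\|C\|=1$. The termination bound of [12] corresponds to $2(n+1)$ real solves. By Theorem 3.2, Algorithm 2.1 needs fewer than $5957$ solves with $W_\phi$ on average. If $W$ has at most $1000$ negative eigenvalues, Theorem 4.2 gives fewer than $362$ steps on average, for any $n$.

This class includes the system of Theorem 4.3, for which $W_\phi^{-1}T_\phi$ has the eigenvalues $\tan(\theta_j+\phi)$. When $n\ge3$, one of them exceeds one in modulus for every $\phi$. No choice of $\omega$ makes the stationary PBM iteration convergent on that system.

**Example 5.2.** For a Helmholtz problem with an impedance boundary condition, $W$ is indefinite and $T$ is semidefinite, with rank equal to the number of boundary unknowns. Suppose that there are $4000$ such unknowns and that $\kappa\le10^{10}$. Theorem 4.1 with $\nu=0$ gives fewer than $572$ steps on average in the Euclidean norm.

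**Example 5.3.** The factor $\nu+1$ cannot be removed from Theorem 4.1. Let $n=2d$, $e_\pm=(1,\pm\mathrm i)^T/\sqrt2$ and $\lambda_j=ne^{2\pi\mathrm ij/d}$. Put
$$A=\bigoplus_{j=1}^d\big(\lambda_j^{-1}e_+e_+^T+e_-e_-^T\big),\qquad c=d^{-1/2}(e_+^T,\dots,e_+^T)^T.$$
Then $A$ is complex symmetric and $\kappa=n$. The $j$th block of $C$ maps $e_+$ to $\lambda_je_+$. Hence the vectors $q_l=n^{-l}C^lc$, $0\le l<d$, are orthonormal, and
$$(I-zC)^{-1}c=(1-n^dz^d)^{-1}\sum_{l<d}n^lz^lq_l.$$

For $k<d$, write $(1-\bar\zeta z)^k=\sum_lf_lz^l$ and take $y=\sum_ln^{-l}\bar f_lq_l$. As in the proof of Theorem 4.3,
$$\varrho_k\ge\|y\|^{-1}\ge(1+1/n)^{-k}>e^{-1/2}.$$
Method 2.1 therefore needs at least $n/2$ steps to halve the residual, for every angle, although $\log\kappa=\log n$.

## 6. Concluding Remarks

One random rotation, followed by residual minimisation, gives a convergence bound for every nonsingular complex symmetric system, using the same kind of real solves as the PBM method. The expected number of steps is $o(n)$ whenever $\log(\Sigma/\varepsilon)=o(n)$, and the pencil may have non-real eigenvalues and Jordan blocks. Within the class (4.1), the residual bound is exact for $\Sigma=1$, and it is asymptotically exact for every $\Sigma$ as the bound tends to zero.

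The matrix $W_\phi$ is in general indefinite, and inexact solves and rounding errors have not been analysed. When $W$ and $T$ are both positive semidefinite, the established methods [1, 3, 10] already have better bounds than those given here.

## References

[1] O. Axelsson and A. Kucherov, *Real valued iterative methods for solving complex symmetric linear systems*, Numer. Linear Algebra Appl. **7**, 197-218 (2000).

[2] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math. **48**, 499-523 (1986).

[3] O. Axelsson, M. Neytcheva and B. Ahmad, *A comparison of iterative methods to solve complex valued linear algebraic systems*, Numer. Algor. **66**, 811-841 (2014).

[4] O. Axelsson, M. Pourbagher and D.K. Salkuyeh, *Robust iteration methods for complex systems with an indefinite matrix term*, arXiv:2110.00537 (2021).

[5] Z.Z. Bai, M. Benzi and F. Chen, *On preconditioned MHSS iteration methods for complex symmetric linear systems*, Numer. Algor. **56**, 297-317 (2011).

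[6] B. Beckermann and A.B.J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal. **39**, 300-329 (2001).

[7] M. Benzi and D. Bertaccini, *Block preconditioning of real-valued iterative algorithms for complex linear systems*, IMA J. Numer. Anal. **28**, 598-618 (2008).

[8] Y. Cao and Z.R. Ren, *Two variants of the PMHSS iteration method for a class of complex symmetric indefinite linear systems*, Appl. Math. Comput. **264**, 61-71 (2015).

[9] T. Erdélyi, *Inequalities for exponential sums*, arXiv:1602.02315 (2016).

[10] D. Hezari, V. Edalatpour and D.K. Salkuyeh, *Preconditioned GSOR iterative method for a class of complex symmetric system of linear equations*, Numer. Linear Algebra Appl. **22**, 761-776 (2015).

[11] M. Lachance, E.B. Saff and R.S. Varga, *Inequalities for polynomials with a prescribed zero*, Math. Z. **168**, 105-116 (1979).

[12] L.D. Liao and G.F. Zhang, *Efficient preconditioner and iterative method for large complex symmetric linear algebraic systems*, East Asian J. Appl. Math. **7**, 530-547 (2017).

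[13] M. Makhdomi and D.K. Salkuyeh, *A variant of the block preconditioner for indefinite complex symmetric linear systems*, arXiv:2608.29985 (2026).

[14] O. Nevanlinna, *Meromorphic Functions and Linear Algebra*, American Mathematical Society (2003).

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press (1995).

[16] Y. Saad and M.H. Schultz, *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput. **7**, 856-869 (1986).

[17] B. Simon, *Orthogonal Polynomials on the Unit Circle*, Parts 1 and 2, American Mathematical Society (2005).

[18] D.A. Spielman and J. Woo, *A note on preconditioning by low-stretch spanning trees*, arXiv:0903.2816 (2009).

[19] E.M. Stein, *Interpolation of linear operators*, Trans. Amer. Math. Soc. **83**, 482-492 (1956).

[20] V. Totik, *Polynomials with zeros and small norm on curves*, Proc. Amer. Math. Soc. **140**, 3531-3539 (2012).

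[21] W.W. Xu, *A generalization of preconditioned MHSS iteration method for complex symmetric indefinite linear systems*, Appl. Math. Comput. **219**, 10510-10517 (2013).

[22] Y. Zhang and Z.Q. Wang, *Lopsided HSS iterative method and preconditioner for a class of complex symmetric linear system*, arXiv:2511.21393 (2025).
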